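# Uniform Convergence and Classification under Algebraic α-Mixing: A Squared-Logarithm Capacity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study uniform convergence for samples whose strong mixing coefficients satisfy $\alpha(k)=O(k^{-\vartheta})$. For a class with polynomial bracketing numbers and an envelope with $s>2$ bounded moments, we prove the rate $m^{-1/2}$ whenever $\vartheta>s/(s-2)$, and the uniform central limit theorem if the sample is also stationary. This is the classical condition for a single function, and it does not involve the dimension of the class. We then locate the capacity at which α-mixing becomes too weak. For $M$ functions with values in $[0,1]$, the exact threshold is $\log M=\frac{\vartheta}{2\log 2}\log^2m$. With any smaller constant, uniform deviations decay polynomially. With any larger constant, there are noiseless classification problems on which no algorithm is asymptotically better than guessing. As an application, we derive learning rates for linear classifiers, with exponents independent of the dimension, when $\vartheta>1$ and the marginal distributions converge exponentially in total variation.

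**Keywords** α-mixing sequence, empirical process, bracketing number, binary classification, learning rates.

**MSC(2010)** 68Q32, 60F17, 62H30.

## 1. Introduction

Data collected over time are rarely independent, and their distribution may drift. Learning theory for such data replaces independence by a mixing condition, and its conclusions depend on which condition is chosen.

Under β-mixing, the blocking technique of Yu [23] transfers estimates from independent samples to dependent ones. Arcones and Yu [2] and Doukhan, Massart and Rio [11] obtained uniform central limit theorems in which the mixing rate does not depend on the dimension of the class. Guo and Shi [12] studied classification with β-mixing, non-identically distributed samples. Benabid, Su and Xiang [3] derived polynomial learning rates for large margin unified machines (LUMs) in that setting, and set α-mixing aside as too weak.

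Under α-mixing there is no comparable coupling. Exponential inequalities are available when the coefficients decay geometrically [19]. When they decay algebraically, a sum may have polynomial tails, and a union bound becomes expensive. Andrews and Pollard [1] require, for an even integer $Q$ and some $a>0$,

$$\sum_k k^{Q-2}\alpha(k)^{a/(Q+a)}<\infty,\qquad \int_0^1u^{-a/(2+a)}N(u)^{1/Q}\,du<\infty,$$

where $N$ is an $L^2$ bracketing number. For $N(u)\asymp u^{-D}$ this forces $Q>D$, so the mixing exponent has to grow with $D$. See [4] for refinements. Rio [17] removed the dependence on dimension for multivariate distribution functions, and Steinwart, Hush and Scovel [20] proved consistency of support vector machines. Both arguments use special structure of the class. The recent preprints [16,24] also study strongly mixing samples; we do not use their results or compare hypotheses with them.

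In this paper, we determine how large a class algebraic α-mixing can handle. Let $X$ be an input space, $Y=\{-1,1\}$, and $P$ a probability measure on $X\times Y$. A classifier $h$ has misclassification error $\mathcal R(h)=P\{h(x)\ne y\}$, which is minimized by the Bayes rule $f_c$. Given a class $\mathcal H$ and a sample $\mathbf z=\{(x_t,y_t)\}_{t=1}^m$, let

$$h_{\mathbf z}\in\arg\min_{h\in\mathcal H}\frac1m\sum_{t=1}^m\mathbf 1\{h(x_t)\ne y_t\}\tag{1.1}$$

be a measurable empirical risk minimizer. Its error is controlled by the uniform deviation of empirical means, which is our main object.

The idea is to compare the functions that deviate strongly on one block of the sample with those that do so on a distant block. Encoded as vectors, these two collections are nearly orthogonal. A covariance inequality in Hilbert space proves this at the cost of one mixing coefficient, whatever the number of functions. Repeating the comparison at every scale replaces the union bound.

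## 2. Notations and main results

Let $\{z_t\}_{t\ge1}$ take values in a measurable space $Z$. Write $P^{(t)}$ for the law of $z_t$ and $\sigma_i^j=\sigma(z_i,\dots,z_j)$. Logarithms are natural unless a base is shown.

**Definition 2.1.** The α-mixing coefficients are

$$\alpha(k)=\sup_{j\ge1}\ \sup_{A\in\sigma_1^j,\ B\in\sigma_{j+k}^\infty}|\mathrm{Prob}(A\cap B)-\mathrm{Prob}(A)\mathrm{Prob}(B)|.$$

The sequence is **algebraically α-mixing** if, for some $\alpha_0,\vartheta>0$,

$$\alpha(k)\le\alpha_0k^{-\vartheta},\qquad k\ge1.\tag{2.1}$$

For an interval $I$ of integers and a class $\mathcal G$ of measurable functions on $Z$, put

$$S_I(g)=\sum_{t\in I}\big(g(z_t)-\mathbb Eg(z_t)\big),\qquad S_m=S_{[1,m]},\qquad \Delta_m(\mathcal G)=\frac1m\sup_{g\in\mathcal G}|S_m(g)|.$$

Expectations of suprema are outer expectations where necessary.

**Definition 2.2.** A bracket of size $u$ is a pair of measurable functions $\underline g\le\overline g$ with $\sup_t\mathbb E(\overline g-\underline g)(z_t)\le u$. The **bracketing number** $\mathcal N(\mathcal G,u)$ is the least number of such pairs needed so that every $g\in\mathcal G$ lies between the members of one pair.

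A cover of radius $u/2$ in the supremum norm gives brackets of size $u$. Hence covering conditions of the kind used in [3] imply bracketing conditions.

**Theorem 2.1.** *Let $2<s\le\infty$, and assume (2.1) with $\vartheta>s/(s-2)$, read as $\vartheta>1$ when $s=\infty$. There is $\kappa_0=\kappa_0(\vartheta,s)>0$ with the following property. Suppose that $|g|\le F$ for all $g\in\mathcal G$, that $\sup_t\|F(z_t)\|_{L^s}\le B$, and that*

$$\log\mathcal N(\mathcal G,u)\le C_0+\kappa_0\log^2(1/u),\qquad 0<u\le1.\tag{2.2}$$

*(i) We have $\mathbb E\Delta_m(\mathcal G)\le Cm^{-1/2}$, where $C$ depends only on $\alpha_0,\vartheta,s,B,C_0$.*

*(ii) If the sequence is stationary, then $m^{-1/2}S_m$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight Gaussian process.*

*For $s=\infty$ and $\vartheta\ge2$, one may take $\kappa_0$ to be an absolute constant times $\vartheta$.*

Since $D\log(1/u)\le D^2/(4\kappa_0)+\kappa_0\log^2(1/u)$, condition (2.2) holds whenever $\mathcal N(\mathcal G,u)\le Au^{-D}$, **for every $D$**. The dimension affects only the constant. Examples include the LUM loss class over a ball in any finite-dimensional space of bounded functions.

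The condition on $\vartheta$ is Ibragimov's condition for one function [14], and the exponent $s/(s-2)$ cannot be lowered even in that case [9]. To our knowledge, it was not known that any mixing exponent independent of $D$ suffices for all such classes.

The next theorem explains the squared logarithm. Put

$$b_\vartheta=\frac{\vartheta}{2\log2}.$$

**Theorem 2.2.** *Let $\alpha_0,\vartheta,b>0$. The constants $c,C>0$ below depend only on these numbers.*

*(i) Suppose $b<b_\vartheta$. Under (2.1), every class $\mathcal G$ of $M$ functions with values in $[0,1]$ and $\log M\le b\log^2m$ satisfies*

$$\mathbb E\Delta_m(\mathcal G)\le Cm^{-c}.$$

*(ii) Suppose $b>b_\vartheta$ and $\log M\ge b\log^2m$. Let $X=\{-1,1\}^M$. For every learning algorithm there are an index $j$ and a stationary sequence satisfying (2.1), with $x_t$ uniform on $X$ and $y_t=x_{t,j}$, such that the classifier $\hat h$ produced from $m$ observations satisfies*

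$$\mathbb E\mathcal R(\hat h)\ge\tfrac12-CM^{-c}.$$

Thus, for identically distributed samples and a fixed expected excess error in $(0,1/2)$, the worst-case sample size for learning $M$ classifiers is

$$\exp\Big((1+o(1))\sqrt{(2\log2)(\log M)/\vartheta}\Big).$$

A union bound over tails of order $m^{-\vartheta}$ gives only $M^{1/\vartheta}$. Under algebraic β-mixing, blocking gives a power of $\log M$.

**Theorem 2.3.** *Let $\alpha_0,\vartheta>0$, and consider classes with values in $[0,1]$.*

*(i) For every $\kappa>4b_\vartheta$ there are a stationary sequence satisfying (2.1) and a countable class with $\log\mathcal N(\mathcal G,u)\le\kappa\log^2(1/u)$ for $0<u\le1$, such that $\sqrt m\,\Delta_m(\mathcal G)\to\infty$ in probability.*

*(ii) Let $\iota,C_\iota>0$. If (2.1) holds and $\log\mathcal N(\mathcal G,u)\le C_\iota u^{-\iota}$ for $0<u\le1$, then*

$$\mathbb E\Delta_m(\mathcal G)=O\big((\log m)^{-2/\iota}\big).$$

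*This order is attained by some stationary sequence and some countable class.*

*In both examples the brackets have width at most $u$ in the supremum norm.*

For bounded classes and $\vartheta\ge2$, part (i) shows that (2.2) is optimal up to an absolute factor in $\kappa_0$. We do not determine that factor.

The entropy bound in part (ii) is the capacity condition of [3]. It gives polynomial rates under algebraic β-mixing, but by itself only logarithmic rates under algebraic α-mixing. This does not exclude faster rates for kernel machines by arguments that use their Hilbert structure.

**Theorem 2.4.** *Let $X=\mathbb R^d$ and $\mathcal H=\{\mathrm{sgn}(w\cdot x+w_0)\}$, with $\mathrm{sgn}(0)=1$. Assume (2.1) with $\vartheta>1$, and suppose that for some $0<\omega<1$,*

$$\|P^{(t)}-P\|:=\sup_A|P^{(t)}(A)-P(A)|\le C_\omega\omega^t.\tag{2.3}$$

*(i) We have $\mathbb E\mathcal R(h_{\mathbf z})-\inf_{\mathcal H}\mathcal R\le Cm^{-1/2}$, where $C$ depends only on $d,\alpha_0,\vartheta,C_\omega,\omega$.*

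*(ii) Suppose also that $f_c\in\mathcal H$ and that the Tsybakov condition $P_X\{|2P(y=1|x)-1|\le v\}\le C_\tau v^\tau$ holds for all $v>0$, with $0<\tau<\infty$. Then for every $\epsilon>0$,*

$$\mathbb E\mathcal R(h_{\mathbf z})-\mathcal R(f_c)=O\Big(m^{-\frac{\tau+1}{\tau+2+\tau/\vartheta}+\epsilon}\Big).$$

No density or moment assumption is imposed on $P_X$. Condition (2.3) is stronger than the convergence in the dual of a Hölder space used in [3]. We use it because the losses here are indicators.

## 3. Error analysis

We assume (2.1) in Sections 3.2–3.4. The notation $\|x\|_p$ means the $\ell_p$ norm on $\mathbb R^M$. Products, absolute values, minima and maxima of vectors are taken coordinatewise. The value of $C$ may change from line to line.

### 3.1. Error decomposition

Write $g_h(x,y)=\mathbf 1\{h(x)\ne y\}$ and $\mathcal G_{\mathcal H}=\{g_h:h\in\mathcal H\}$. The empirical error of any $h$ differs from $\mathcal R(h)$ by at most $\Delta_m(\mathcal G_{\mathcal H})+m^{-1}\sum_t\|P^{(t)}-P\|$. Therefore

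$$\mathcal R(h_{\mathbf z})-\inf_{\mathcal H}\mathcal R\le2\Delta_m(\mathcal G_{\mathcal H})+\frac2m\sum_{t=1}^m\|P^{(t)}-P\|.\tag{3.1}$$

The two terms are the **sample error** and the **drift error**. The latter is $O(1/m)$ under (2.3).

We decompose sums further by using minima of two increments, a device familiar from [5, Section 12]. Split an interval of length $2^k$ into consecutive blocks of length $2^i$. Let $\mathcal P_i$ be the set of pairs of these blocks that have exactly one or two blocks between them. Then $|\mathcal P_i|\le2^{k-i+1}$.

**Lemma 3.1.** *Let $|a_t|\le1$ and $a_I=\sum_{t\in I}a_t$. For an interval $J$ of length $2^k$,*

$$|a_J|\le2+2\sum_{i=0}^{k-2}d_i,\qquad d_i=\max_{(I,I')\in\mathcal P_i}\min(|a_I|,|a_{I'}|).$$

**Proof.** We may assume $k\ge2$. A union $J'$ of two adjacent blocks of length $2^{i+1}$ consists of four blocks of length $2^i$. Those with $|a_I|>d_i$ are pairwise adjacent, so they lie in a union $J''$ of two adjacent blocks among the four. Hence $|a_{J'}|\le|a_{J''}|+2d_i$. Apply this for $i=k-2,\dots,0$. The last interval has two points. □

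### 3.2. Overlap of separated blocks

We use the covariance inequality of Dehling and Philipp [10]. If $U,V$ are Hilbert space valued, bounded in norm by $L$, and measurable with respect to $\sigma_1^n$ and $\sigma_{n+k}^\infty$ respectively, then

$$|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le10\,\alpha(k)L^2.\tag{3.2}$$

For real variables the constant is $4$ [14].

For $p\ge1$, define the **overlap** of $x,y\in\mathbb R^M$ by

$$\chi(x,y)=\frac{\sum_j|x_jy_j|^{p/2}}{(\|x\|_p\|y\|_p)^{p/2}}\in[0,1],$$

with $\chi=0$ if either vector vanishes.

**Lemma 3.2.** *Let $x,y$ be random vectors, measurable with respect to $\sigma_1^n$ and $\sigma_{n+k}^\infty$ respectively, with $\|x\|_p,\|y\|_p\le L$. Suppose that each coordinate of $x$ and of $y$ is nonzero with probability at most $\pi$. Then for $a>0$,*

$$\mathbb E\big[\chi(x,y)(\|x\|_p\|y\|_p)^{a/2}\big]\le\pi\big(\mathbb E\|x\|_p^a\,\mathbb E\|y\|_p^a\big)^{1/2}+10\,\alpha(k)L^a.\tag{3.3}$$

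*Moreover, $\mathbb E\chi(x,y)\le\pi+10\,\alpha(k)$.*

**Proof.** Put $U_j=|x_j|^{p/2}\|x\|_p^{(a-p)/2}$, with $U=0$ if $x=0$, and define $V$ from $y$ in the same way. Then $\|U\|_2^2=\|x\|_p^a$, and the left side of (3.3) is $\mathbb E\langle U,V\rangle$.

By the Cauchy–Schwarz inequality, $(\mathbb EU_j)^2\le\pi\,\mathbb EU_j^2$. Hence $\|\mathbb EU\|_2^2\le\pi\,\mathbb E\|U\|_2^2$, and likewise for $V$. Now apply (3.2). For the last assertion take $a=0$, so that $\|U\|_2,\|V\|_2\le1$. □

### 3.3. Bounds on sample error

In this subsection $\vartheta>1$, and

$$r=1+\vartheta,\qquad\gamma=\frac12-\frac1r,\qquad\mu=\frac12\Big(1-\frac1\vartheta\Big)\ge\gamma>0.$$

We estimate an $\ell_p$ norm over the class in $L^r$ over the sample. The exponent $p$ may be arbitrarily large while $r$ stays fixed. The induction over dyadic lengths resembles the one used for scalar ρ-mixing sequences [18].

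**Proposition 3.1.** *Let $\xi_t\in[-1,1]^M$ be a centered function of $z_t$, and let $S_I=\sum_{t\in I}\xi_t$. Let $p\ge r$, $0<\eta\le1$ and $\delta=\eta/12$. Suppose that $\lambda_i\ge0$ satisfy*

$$\mathrm{Prob}(|S_{I,j}|>\lambda_i)\le\delta^p$$

*for all $i\ge0$, all $j$ and all intervals $I$ of length $2^i$. Then $N_k=\sup_{|I|=2^k}(\mathbb E\|S_I\|_p^r)^{1/r}$ satisfies*

$$N_k\le CM^{1/p}\sum_{i=0}^k2^{(k-i)(1/r+\eta)}\big(\lambda_i+\delta^{-p/r}2^{i/r}\big),$$

*where $C$ depends only on $\alpha_0,\vartheta$.*

**Proof.** Fix $(I,I')\in\mathcal P_i$. Obtain $x,y$ from $S_I,S_{I'}$ by replacing every coordinate of absolute value at most $\lambda_i$ by zero. Then

$$\min(|S_I|,|S_{I'}|)\le\lambda_i+\sqrt{|xy|},\qquad\big\|\sqrt{|xy|}\big\|_p^r=\chi^{r/p}(\|x\|_p\|y\|_p)^{r/2},$$

where $\chi=\chi(x,y)$. Considering separately $\chi\le\delta^p$ and $\chi>\delta^p$ gives $\chi^{r/p}\le\delta^r+\delta^{r-p}\chi$.

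The blocks are more than $2^i$ apart. Apply (3.3) with $a=r$, $\pi=\delta^p$ and $L=M^{1/p}2^i$. Since $r-\vartheta=1$, we get

$$\mathbb E\big\|\sqrt{|xy|}\big\|_p^r\le2\delta^rN_i^r+10\alpha_0\delta^{-p}M^{r/p}2^i.$$

Thus the $L^r$ norm of $\|\min(|S_I|,|S_{I'}|)\|_p$ is at most

$$D_i=2\delta N_i+CM^{1/p}\big(\lambda_i+\delta^{-p/r}2^{i/r}\big).$$

Because $p\ge r$, any nonnegative vectors $v_n$ satisfy

$$\|\max_nv_n\|_p\le\Big(\sum_n\|v_n\|_p^p\Big)^{1/p}\le\Big(\sum_n\|v_n\|_p^r\Big)^{1/r}.$$

Lemma 3.1, applied in each coordinate, and Minkowski's inequality therefore give

$$N_k\le2M^{1/p}+4\sum_{i<k}2^{(k-i)/r}D_i.$$

Put $n_k=2^{-k/r}N_k$ and $c_i=CM^{1/p}(2^{-i/r}\lambda_i+\delta^{-p/r})$. Then

$$n_k\le T_k:=8\delta\sum_{i<k}n_i+\sum_{i\le k}c_i.$$

It follows that $T_k\le(1+8\delta)T_{k-1}+c_k$, and so $n_k\le\sum_{i\le k}(1+8\delta)^{k-i}c_i$. Since $1+8\delta\le2^\eta$, the result follows. □

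**Proposition 3.2.** *Let $0<\eta\le\gamma/4$ and $\Lambda=\log(12/\eta)$. Let $g_1,\dots,g_M:Z\to[-1,1]$ satisfy $\sup_{t,j}\mathbb E|g_j(z_t)|\le u\le1$. For every interval $I$ of length at most $m$,*

$$\Big\|\max_j|S_I(g_j)|\Big\|_{L^r}\le C\exp\Big(2\sqrt{\Lambda\log M/r}\Big)\big(u^\mu\sqrt m+m^{1/r+2\eta}\big),$$

*where $C$ depends only on $\alpha_0,\vartheta,\eta$.*

**Proof.** Take $\xi_{t,j}=(g_j(z_t)-\mathbb Eg_j(z_t))/2$. Covariances at lag $k$ are bounded by $C\min(u,(k+1)^{-\vartheta})$. Summing them gives $\mathrm{Var}(S_{I,j})\le Cu^{2\mu}|I|$.

First apply Proposition 3.1 to a single coordinate with $p=r$. Chebyshev's inequality permits $\lambda_i=Cu^\mu2^{i/2}$. As $1/r+\eta<1/2$, we obtain

$$\|S_{I,j}\|_{L^r}\le C\big(u^\mu2^{i/2}+2^{i(1/r+\eta)}\big),\qquad|I|=2^i.$$

Now use all coordinates and any $p\ge r$. By Markov's inequality we may take $\lambda_i$ equal to $\delta^{-p/r}$ times the last bound. Proposition 3.1 gives

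$$N_k\le CM^{1/p}\delta^{-p/r}\big(u^\mu2^{k/2}+(k+1)2^{k(1/r+\eta)}\big),$$

with $C$ independent of $p$ and $M$. For $p=r+\sqrt{r\log M/\Lambda}$,

$$M^{1/p}\delta^{-p/r}\le\exp\Big(\Lambda+2\sqrt{\Lambda\log M/r}\Big).$$

Finally, use $k+1\le C2^{k\eta}$ and split $I$ into intervals whose lengths are distinct powers of two. □

**Corollary 3.1.** *Let $s,\vartheta$ be as in Theorem 2.1. There are $c\in(0,1]$ and $\Lambda>0$, depending only on $s,\vartheta$, with the following property. If $|g_j|\le F$, $\sup_t\|F(z_t)\|_{L^s}\le B$ and $\sup_{t,j}\mathbb E|g_j(z_t)|\le u$, then*

$$\mathbb E\max_{j\le M}|S_m(g_j)|\le C\exp\Big(2\sqrt{\Lambda\log M/r}\Big)\sqrt m\,(u^c+m^{-c}),\tag{3.4}$$

*where $C$ depends only on $\alpha_0,\vartheta,s,B$. For $s=\infty$ one may take $c=\gamma/2$ and $\Lambda=\log(48/\gamma)$.*

**Proof.** For $s=\infty$, rescale and use Proposition 3.2 with $\eta=\gamma/4$.

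For $s<\infty$, the condition $\vartheta>s/(s-2)$ gives both $s\mu>1$ and $\gamma>1/(2(s-1))$. Choose $\theta\in(0,1)$ and $\beta$ such that

$$(1-\theta)s\mu>1,\qquad\frac1{2(s-1)}<\beta<\gamma,$$

and set $\eta=(\gamma-\beta)/4$. Let $A_0=\{F\le1\}$ and $A_n=\{2^{n-1}<F\le2^n\}$ for $n\ge1$. The functions $2^{-n}g_j\mathbf 1_{A_n}$ are bounded by one. Their expected absolute values are at most $\min(u,C2^{-ns})\le Cu^\theta2^{-ns(1-\theta)}$.

Apply Proposition 3.2 for each $n$ with $2^{n-1}<m^\beta$, multiply by $2^n$, and sum. Apart from the exponential factor, the total is at most

$$C\big(u^{\theta\mu}\sqrt m+m^{1/2-(\gamma-\beta)/2}\big).$$

The remaining layers lie in $\{F>m^\beta\}$. They contribute at most $Cm^{1-\beta(s-1)}$, and $\beta(s-1)>1/2$. □

### 3.4. The exact threshold by iteration

Here $\vartheta>0$ is arbitrary. We first record a standard moment estimate.

**Lemma 3.3.** *Let $q>\vartheta$ be an integer. For $g:Z\to[0,1]$, an interval $I$ of length $\ell$, and $\epsilon>0$,*

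$$\mathrm{Prob}(|S_I(g)|>\epsilon\ell)\le C\epsilon^{-2q}\ell^{-\vartheta}.$$

**Proof.** Expand $\mathbb ES_I(g)^{2q}$ over tuples of $2q$ times. For a tuple, let $d$ be the largest distance from an entry to its nearest other entry. If $d\ge1$, two applications of the scalar covariance inequality separate the centered factor at that entry. They bound the term by $8\alpha(d)$.

If $d\le G$, where $1\le G\le2\ell$, linking entries at distance at most $G$ produces at most $q$ clusters. There are therefore at most $C\ell^qG^q$ such tuples. Summing over dyadic $G$, and including the tuples with $d=0$, gives $\mathbb ES_I(g)^{2q}\le C\ell^{2q-\vartheta}$. Apply Markov's inequality. □

**Proposition 3.3.** *Let $g_1,\dots,g_M:Z\to[0,1]$, $p\ge1$ and $0<\epsilon\le1$, and let $q>\vartheta$ be an integer. Define*

$$\ell_0=1,\qquad\ell_{i+1}=2\ell_i+\lfloor\epsilon\ell_i\rfloor,\qquad\delta_i=\min\big(1,\epsilon^{-2q-1}2^{-i\vartheta}\big)^{1/p}.$$

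*For every interval $I$ of length $\ell_k$,*

$$\frac1{\ell_k}\mathbb E\max_j|S_I(g_j)|\le(3^kM)^{1/p}\prod_{i<k}\frac{1+\delta_i^2}2+C_1k\epsilon,\tag{3.5}$$

*where $C_1$ depends only on $\alpha_0,\vartheta,q$.*

**Proof.** For real $x,y\ge0$ and $0<\delta\le1$,

$$(x+y)^p\le(1+\delta^2)^p\big(x^p+y^p+\delta^{-p}(xy)^{p/2}\big).\tag{3.6}$$

Indeed, if $\min(x,y)\le\delta^2\max(x,y)$, then $x+y\le(1+\delta^2)\max(x,y)$. Otherwise $x+y\le(\delta+\delta^{-1})\sqrt{xy}$.

Put $L_0=M^{1/p}$ and $L_{i+1}=3^{1/p}(1+\delta_i^2)L_i$. For every interval $I$ of length $\ell_i$, we construct a vector $v_I\ge0$ and a scalar $R_I\ge0$, both functions of $(z_t)_{t\in I}$, such that

$$|S_I(g_j)|\le v_{I,j}+R_I\quad\text{for all }j,\qquad\|v_I\|_p\le L_i,\qquad\mathbb ER_I\le C_1i\epsilon\ell_i.\tag{3.7}$$

For $i=0$, take $v_{I,j}=1$ and $R_I=0$.

An interval $J$ of length $\ell_{i+1}$ consists of two intervals $I,I'$ of length $\ell_i$ with $\lfloor\epsilon\ell_i\rfloor$ points between them. Set

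$$x_j=v_{I,j}\mathbf 1\{|S_I(g_j)|>\epsilon\ell_i\},$$

and define $y$ from $I'$ in the same way. Then $|S_I(g_j)|\le x_j+R_I+\epsilon\ell_i$, and likewise for $I'$. Since $\ell_i\ge2^i$, Lemmas 3.2 and 3.3 give

$$\mathbb E\chi(x,y)\le C\epsilon^{-2q}\ell_i^{-\vartheta}+10\alpha_0(\epsilon\ell_i)^{-\vartheta}\le C\epsilon^{-2q}2^{-i\vartheta}.$$

The event $E=\{\chi(x,y)>\delta_i^p\}$ is empty if $\delta_i=1$, and otherwise has probability at most $C\epsilon$. Define

$$v_J=(x+y)\mathbf 1_{E^c},\qquad R_J=R_I+R_{I'}+3\epsilon\ell_i+\ell_{i+1}\mathbf 1_E.$$

The first and third conditions in (3.7) hold for $J$ if $C_1\ge3+C$. Summing (3.6) over coordinates on $E^c$ gives $\|v_J\|_p^p\le3(1+\delta_i^2)^pL_i^p$, which is the second condition. Taking $i=k$ in (3.7) and using $\ell_k\ge2^k$ proves (3.5). □

### 3.5. A mixing sequence with long runs

For two σ-fields, let $\rho$ be the supremum of the correlations between square-integrable functions measurable with respect to them. Define $\rho(k)$ from the past and future as in Definition 2.1. We use two facts from [6]. First, $\alpha(k)\le\rho(k)$. Second, by the Csáki–Fischer theorem, joining countably many independent pairs of σ-fields gives a pair whose $\rho$ is the supremum of the individual values.

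**Proposition 3.4.** *Let $\alpha_0,\vartheta>0$ and $b>b_\vartheta$. There is a stationary sequence $e_t\in\{-1,1\}$ with mean zero such that $\rho(k)\le\alpha_0k^{-\vartheta}$ and, for some $c>0$ and all $m\ge1$,*

$$\pi_m:=\mathrm{Prob}(e_1=\dots=e_m=1)\ge c\exp(-b\log^2m).$$

**Proof.** Fix $a\in(b_\vartheta,b)$ and a number $K\ge1$ to be chosen. Put

$$W(\ell)=c_0\exp(-a\log^2\ell-K\log\ell),\qquad w(\ell)=W(\ell)-W(\ell+1),$$

where $c_0$ makes $\sum_{\ell\ge1}W(\ell)=\log2$. Independently for every finite interval $I\subset\mathbb Z$, take a Poisson number of copies of $I$ with mean $w(|I|)$. Set $e_t=1$ if some copy covers $t$, and $e_t=-1$ otherwise.

The number of copies covering $t$ is Poisson with mean $\log2$, so $\mathbb Ee_t=0$. Considering intervals that start at $1$ gives

$$\pi_m\ge1-e^{-W(m)}\ge W(m)/2\ge c\exp(-b\log^2m).$$

It remains to bound $\rho(k)$. For $i,j\ge1$, let $A_i$ count the copies that start at $1-i$ and contain $0$. Let $B_j$ count those that end at $k+j-1$ and contain $k$. Each of $A$ and $B$ is a sequence of independent Poisson variables, with means $W(i)$ and $W(j)$. Their cross-correlation matrix is

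$$R_{ij}=\frac{w(n)}{\sqrt{W(i)W(j)}},\qquad n=i+j+k-1.$$

The variables $(e_t)_{t\le0}$ are determined by $A$ and the copies ending before $0$. The variables $(e_t)_{t\ge k}$ are determined by $B$ and the copies starting after $k$. These two additional families and $(A,B)$ are mutually independent. Hence $\rho(k)\le\rho(A,B)$.

We claim that $\rho(A,B)\le\|R\|$ whenever the operator norm $\|R\|$ is at most one. This is the usual Fock space computation; see [15, Chapter 18]. For finitely supported real sequences $u$, put

$$\mathcal E_A(u)=\prod_i\big(1+u_i/\sqrt{W(i)}\big)^{A_i}e^{-u_i\sqrt{W(i)}},$$

and define $\mathcal E_B(v)$ similarly. These functions have mean one and span dense subspaces of $L^2(\sigma(A))$ and $L^2(\sigma(B))$. Poisson generating functions give

$$\mathbb E\,\mathcal E_A(u)\mathcal E_A(u')=e^{\langle u,u'\rangle},\qquad\mathbb E\,\mathcal E_A(u)\mathcal E_B(v)=e^{\langle u,Rv\rangle}.$$

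For a finite sum $f=\sum_lc_l\mathcal E_A(u^{(l)})$, put $f_d=\sum_lc_l(u^{(l)})^{\otimes d}/\sqrt{d!}$. Define $g_d$ likewise for a finite combination $g$ of the $\mathcal E_B(v)$. Expanding the exponentials yields

$$\mathrm{Var}f=\sum_{d\ge1}\|f_d\|^2,\qquad\mathrm{Var}\,g=\sum_{d\ge1}\|g_d\|^2,\qquad\mathrm{Cov}(f,g)=\sum_{d\ge1}\langle f_d,R^{\otimes d}g_d\rangle.$$

The claim follows from the Cauchy–Schwarz inequality.

To estimate $R$, let $\psi(x)=\log^2x$ for $x\ge e$ and $\psi(x)=2x/e-1$ for $1\le x\le e$. This function is increasing and concave, and $\psi(x)\le\log^2x\le\psi(x)+1$. Since $i+j\le n$,

$$\tfrac12(\log^2i+\log^2j)\le\log^2(n/2)+1,\qquad\tfrac12(\log i+\log j)\le\log(n/2).$$

Also $w(n)\le W(n)(2a\log(n+1)+K)/n$. As $2a\log2>\vartheta$, we obtain

$$R_{ij}\le e^{2a}2^{-K}\big(2a\log(n+1)+K\big)n^{-1-2a\log2}\le CK2^{-K}n^{-1-\vartheta},$$

with $C$ depending only on $a,\vartheta$. Each $n>k$ arises from at most $n$ pairs $(i,j)$. Therefore

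$$\|R\|^2\le\sum_{i,j}R_{ij}^2\le CK^24^{-K}k^{-2\vartheta}.$$

For large $K$, this is at most $\min(1,\alpha_0^2)k^{-2\vartheta}$ for all $k\ge1$. □

## 4. Proofs of main results

**Proof of Theorem 2.1.** Take $c,\Lambda$ from Corollary 3.1 and put

$$\kappa_0=\frac{rc^2}{32\Lambda}.$$

If $s=\infty$ and $\vartheta\ge2$, then $\gamma\ge1/6$, so $\kappa_0$ is at least an absolute constant times $\vartheta$.

For $i\ge0$, assign to each $g\in\mathcal G$ a bracket $[\underline g_i,\overline g_i]$ from a minimal family of size $2^{-i}$. Clipping the endpoints, we may assume that they lie between $-F$ and $F$. Let $n=\lceil\log_2m\rceil$. Since $0\le g-\underline g_n\le\overline g_n-\underline g_n$, we have for $0\le i_0\le n$

$$|S_m(g-\underline g_{i_0})|\le\sum_{i=i_0+1}^n|S_m(\underline g_i-\underline g_{i-1})|+|S_m(\overline g_n-\underline g_n)|+1.$$

The increments at level $i$ have envelope $2F$ and expected absolute value at most $3\cdot2^{-i}$. Their number $M_i$ satisfies $\log M_i\le2C_0+2\kappa_0(i\log2)^2$. By the choice of $\kappa_0$,

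$$\exp\Big(2\sqrt{\Lambda\log M_i/r}\Big)\le C2^{ic/2}.$$

As $2^i\le2m$, inequality (3.4) bounds the expected maximum at level $i$ by $C2^{-ic/2}\sqrt m$. The same bound, with $i=n$, applies to the widths $\overline g_n-\underline g_n$. Consequently,

$$\mathbb E\sup_{g\in\mathcal G}|S_m(g-\underline g_{i_0})|\le C2^{-i_0c/2}\sqrt m+1.\tag{4.1}$$

Taking $i_0=0$, and applying (3.4) to the at most $e^{C_0}$ functions $\underline g_0$, proves (i).

For (ii), we have $\sum_k\alpha(k)^{1-2/s}<\infty$. Under this condition, Ibragimov's theorem [14] gives a possibly degenerate normal limit for the normalized sums of any stationary sequence in $L^s$. The Cramér–Wold device then gives convergence of the finite-dimensional distributions.

Partition $\mathcal G$ into finitely many cells according to $\underline g_{i_0}$. By (4.1), the expected largest oscillation of $m^{-1/2}S_m$ within a cell tends to zero as first $m\to\infty$ and then $i_0\to\infty$. This gives asymptotic tightness and weak convergence by [22, Theorems 1.5.4 and 1.5.6]. □

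**Proof of Theorem 2.2.** (i) Put $2\nu=\vartheta/2-b\log2>0$, and fix an integer $q>\vartheta$. For a small $\zeta>0$ and a large $K$, take

$$k=\lfloor(1-\zeta)\log_2m\rfloor,\qquad\epsilon=2^{-\zeta k},\qquad p=Kk$$

in Proposition 3.3. If $\zeta$ is small enough, then $\log_2M\le(\vartheta/2-\nu)k^2$ for all large $m$.

For $i<k$ we have $|\log\delta_i|\le\vartheta/K$, and hence

$$\frac{1+\delta_i^2}2=\delta_i\cosh(\log\delta_i)\le\delta_i\,2^{\vartheta^2/K^2}.$$

Moreover,

$$p\sum_{i<k}\log_2\delta_i\le(2q+1)\zeta k^2-\frac{\vartheta k(k-1)}2.$$

The base-two logarithm of the first term in (3.5) is therefore at most

$$\frac kK\Big(-\nu+(2q+1)\zeta+\frac{\vartheta^2}K\Big)+O(1).$$

Choose $\zeta$ and $K$ so that the expression in parentheses is negative. Both terms of (3.5) are then $O(m^{-c})$ for some $c>0$.

Finally, $\ell_k\le(2+\epsilon)^k\le Cm^{1-\zeta}$. Split $[1,m]$ into intervals of length $\ell_k$ and a remainder. The remainder contributes at most $Cm^{-\zeta}$ to $\Delta_m(\mathcal G)$, which proves (i).

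(ii) Apply Proposition 3.4 with some $b'\in(b_\vartheta,b)$. Draw $J$ uniformly from $\{1,\dots,M\}$. For $j\ne J$, let $(e_{t,j})_t$ be independent copies of the resulting sequence, and put $e_{t,J}=1$. Let $y_t$ be independent uniform signs, independent of everything else, and set $x_{t,j}=y_te_{t,j}$.

For each fixed $J$, the sample is stationary and satisfies (2.1) by the Csáki–Fischer theorem. Also $x_t$ is uniform and $y_t=x_{t,J}$.

Let $T$ be the set of coordinates that agree with all $m$ labels. Relative to the law with $M$ independent copies, the likelihood of $J=j$ is $\mathbf 1\{j\in T\}/\pi_m$. Thus $J$ is uniform on $T$ given the sample. For a fresh uniform $x$, the conditional error of any prediction is at least

$$\frac12\Big(1-\mathbb E_x\Big|\frac1{|T|}\sum_{j\in T}x_j\Big|\Big)\ge\frac12\big(1-|T|^{-1/2}\big).$$

Since $|T|-1$ is binomial with parameters $M-1$ and $\pi_m$, we have $\mathbb E|T|^{-1}\le(M\pi_m)^{-1}$. Furthermore, $M\pi_m\ge cM^{1-b'/b}$. By Jensen's inequality, the asserted bound holds on average over $J$, and hence for some value of $J$. □

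**Proof of Theorem 2.3.** For the upper bound in (ii), choose $u$ with $C_\iota u^{-\iota}=\frac14b_\vartheta\log^2m$. Let $\mathcal G'$ consist of the endpoints of a minimal family of brackets of size $u$, clipped to $[0,1]$. Then $\Delta_m(\mathcal G)\le u+\Delta_m(\mathcal G')$. For large $m$, Theorem 2.2(i) applies to $\mathcal G'$ with $b=b_\vartheta/2$, and the bound follows.

For the examples, fix $b>b'>b_\vartheta$. Let $z_t=(e_{t,j})_{j\ge1}$ consist of independent copies of the sequence in Proposition 3.4 with parameter $b'$. This sequence is stationary and satisfies (2.1). Given nonincreasing numbers $u_j\in(0,1]$, let $\mathcal G$ consist of the functions

$$g_j(z_t)=u_j(1+e_{t,j})/2.$$

All $g_j$ with $u_j\le u$ lie between $0$ and $u$, so

$$\mathcal N(\mathcal G,u)\le1+\#\{j:u_j>u\}.$$

Let $M=\lceil\exp(b\log^2m)\rceil$. Then $M\pi_m\to\infty$. With probability tending to one, some $j\le M$ has $e_{1,j}=\dots=e_{m,j}=1$, in which case $\Delta_m(\mathcal G)\ge u_M/2$.

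For (i), choose $b<\kappa/4$ and $u_j=\exp(-\sqrt{\log(j+1)/\kappa})$. The bracketing condition holds, and $u_M\ge cm^{-\sqrt{b/\kappa}}$ with $\sqrt{b/\kappa}<1/2$.

For (ii), take $u_j=\min\{1,(C_\iota/\log(j+1))^{1/\iota}\}$. The bracketing condition again holds, and $u_M\ge c(\log m)^{-2/\iota}$ for large $m$. □

**Proof of Theorem 2.4.** We first recall why halfspaces have polynomial bracketing numbers under every distribution $Q$ on $\mathbb R^d$. This is known [7], and the argument is Clarkson's sampling method [8].

Write $\tilde x=(x,1)$. Associate with a simplex in $\mathbb R^{d+1}$, having vertices $w_i$, the crossing set

$$\{x:\min_iw_i\cdot\tilde x<0<\max_iw_i\cdot\tilde x\}.$$

These sets form a Vapnik–Chervonenkis class whose dimension depends only on $d$. By the ε-net theorem [13], some set $T$ of $O(u^{-2})$ points meets every crossing set of $Q$-measure greater than $u$.

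Subdivide $[-1,1]^{d+1}$ by the hyperplanes $\{w:w\cdot\tilde x=0\}$, $x\in T$, and take the barycentric subdivision. This partitions the cube into relatively open simplices, whose number is polynomial in $1/u$. Each crossing set misses $T$ and so has measure at most $u$. Outside its crossing set, all parameters in a simplex give the same prediction. Each simplex thus provides one bracket for $\mathcal G_{\mathcal H}$.

Choose $t_0=O(\log(2/u))$ with $\|P^{(t)}-P\|\le u/2$ for $t>t_0$. Apply the construction at size $u/(2t_0+2)$ to

$$Q=\frac1{t_0+1}\Big(P_X+\sum_{t\le t_0}P_X^{(t)}\Big).$$

The resulting brackets have size at most $u$ under every $P^{(t)}$. Hence $\mathcal N(\mathcal G_{\mathcal H},u)\le Au^{-D}$, with $A,D$ depending only on $d,C_\omega,\omega$. Theorem 2.1 and (3.1) prove (i).

For (ii), let $m$ be large, choose $t_0=O(\log m)$ with $\|P^{(t)}-P\|\le1/m$ for $t>t_0$, and put $I=(t_0,m]$. Write $d(h)=P_X\{h\ne f_c\}$, and take brackets of size $1/m$. Their number is polynomial in $m$.

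Let $1/m\le u\le1$. If $d(h)\le u$, the lower endpoint $\underline g$ for $g_h$ satisfies $\mathbb E|\underline g-g_{f_c}|(z_t)\le3u$ for all $t>t_0$. Apply Proposition 3.2 to these differences and to the bracket widths, using the sequence $(z_t)_{t>t_0}$ and a small $\eta$. For every $\epsilon'>0$ this gives

$$\Big\|\sup_{d(h)\le u}|S_I(g_h-g_{f_c})|\Big\|_{L^r}\le Cm^{\epsilon'}\big(u^\mu\sqrt m+m^{1/r}\big).$$

Sum over the $O(\log m)$ dyadic values of $u$, noting that $m^{-\mu}\sqrt m\le m^{1/r}$. We obtain a random variable $\Gamma\ge1$ with $\|\Gamma\|_{L^r}\le Cm^{2\epsilon'}$ such that

$$|S_I(g_h-g_{f_c})|\le\Gamma\big(d(h)^\mu\sqrt m+m^{1/r}\big)\qquad\text{for all }h\in\mathcal H.$$

Let $\mathcal E=\mathcal R(h_{\mathbf z})-\mathcal R(f_c)$. Definition (1.1) and the choice of $t_0$ give

$$m\mathcal E\le|S_I(g_{h_{\mathbf z}}-g_{f_c})|+2t_0+2.$$

The noise condition implies $d(h_{\mathbf z})\le C\mathcal E^{\tau/(\tau+1)}$ [21]. With $a=\mu\tau/(\tau+1)<1/2$, we conclude that

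$$\mathcal E\le C\Gamma\big(\mathcal E^am^{-1/2}+m^{-\vartheta/(1+\vartheta)}\big).$$

Since

$$\frac1{2-2a}=\frac{\tau+1}{\tau+2+\tau/\vartheta}\le\frac\vartheta{1+\vartheta},$$

it follows that $\mathcal E\le C\Gamma^2m^{-1/(2-2a)}$. Taking expectations, with $r>2$ and $\epsilon'=\epsilon/4$, completes the proof. □
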